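\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\title{Two-Timescale Linear Stochastic Approximation:\\ How Short Can the Warm-Up Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dimension-free $O(1/t)$ guarantee of Kwon, Dotson, Chen and Xie for linear two-timescale stochastic approximation starts after a warm-up of order $\kappa^4$ mixing times, where $\kappa=\kappa_x\kappa_y$ is the product of the two condition numbers. We determine how far any algorithm can shorten this warm-up if it accesses the sampled operators by evaluating them. The data come from a stationary chain with relaxation time $\tau$ and mixing time $T$. For $t$ samples, let $n=t/\tau\ge2$ and $m=\lceil t/T\rceil$. If $T/\tau\gtrsim\log(2m)$, the minimax mean-squared error over all dimensions is at least $n^{-Cm/\kappa}/100$. A one-pass algorithm attains $\mathrm{poly}(\kappa)(n^{-cm/\kappa}+1/n)$. Hence, for large $\kappa$ and as $T/\tau\to\infty$, a warm-up of $\Theta(\kappa)$ mixing times is necessary and sufficient for the rate $\tau/t$. In the same regime, constant stepsizes whose ratio obeys the condition of Kwon et al.\ need $\Omega(\kappa^2)$ mixing times, even with tail-averaging and extrapolation. Our hard instances have dimension exponential in $mT/\tau$, and the obstruction disappears if the sampled matrices are observed entry by entry.
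\end{abstract}

\section{Introduction}

Stochastic approximation (SA) solves an equation using only noisy evaluations of it \cite{RM}. Its two-timescale version (TTSA) \cite{Borkar} treats a coupled pair $F(x^*,y^*)=0$, $G(x^*,y^*)=0$ through the recursion
\begin{equation}\label{eq:ttsa}
\begin{aligned}
x_{s+1}&=x_s-\alpha\,\big(F(x_s,y_s)+w^x(x_s,y_s;\xi_s)\big),\\
y_{s+1}&=y_s-\beta\,\big(G(x_s,y_s)+w^y(x_s,y_s;\xi_s)\big),
\end{aligned}
\end{equation}
with $\alpha\le\beta$. We study the linear case, in which all four maps are affine in $(x,y)$ and $(\xi_s)$ is an exogenous Markov chain. Recursions of this form appear in policy evaluation, in bilevel optimization and in games.

Kwon, Dotson, Chen and Xie \cite{Kwon} analyzed \eqref{eq:ttsa} with constant stepsizes. They bound the mean-squared error (MSE) after tail-averaging and extrapolation by $O(\beta^4+1/t)$, with no dependence on the dimension. The bound applies after a warm-up of order $1/(\alpha\mu_x)$, where $\mu_x$ is the stability margin of the slower equation. Under their stepsize conditions, the warm-up is at least of order $\kappa^4T$. Here $\kappa=\kappa_x\kappa_y$, and $T$ is the mixing time of the chain. They point out that the powers of the condition numbers may not be optimal.

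The factor $T$ is open to question as well. The variance of an average along a stationary chain is governed by the relaxation time $\tau$, which can be far smaller than $T$. A walk on a bounded-degree expander has $\tau=O(1)$, whereas $T$ grows like the logarithm of the number of states. One might therefore hope for an MSE of $\mathrm{poly}(\kappa)\,\tau/t$ from the start, or after a few mixing times. We show that no method based on evaluations achieves this uniformly in the dimension, and we find what can be achieved.

\paragraph{Our Contributions.} We assume a stationary chain with an $L^2$ spectral gap, and use the normalization of Section~\ref{sec:setup}. Let $n=t/\tau$ be the effective sample size and $m=\lceil t/T\rceil$ the number of mixing times. The two lower bounds below need $n\ge2$ and $T/\tau\ge\log(2^{12}m)$, and they use instances of very high dimension.
\begin{itemize}
\item Every algorithm that evaluates the sampled operators a prescribed number of times has worst-case MSE at least $n^{-Cm/\kappa}/100$. The algorithm may be randomized, may use unlimited memory, and may return to old samples (Theorem~\ref{thm:lower}).
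\item A one-pass variant of TTSA, which repeatedly rewinds the slower iterate, satisfies
\[
\mathrm{MSE}\ \le\ \mathrm{poly}(\kappa)\,\Big(\underbrace{n^{-cm/\kappa}}_{\text{warm-up error}}+\underbrace{1/n}_{\text{sampling error}}\Big)
\]
(Theorem~\ref{thm:upper}). Thus, as $T/\tau\to\infty$, each mixing time adds order $1/\kappa$ to the \emph{exponent} of the optimal rate, until the exponent reaches one.
\item For \eqref{eq:ttsa} with constant stepsizes, each mixing time adds at most order $\mu_x\alpha/\beta$ to the exponent, with or without tail-averaging and extrapolation (Theorem~\ref{thm:ttsa}). For the stepsize ratios allowed in \cite{Kwon}, this is $O(1/\kappa^2)$.
\end{itemize}
These limits come from the way SA accesses its data. An estimator that reads all entries of the sampled matrices attains $\mathrm{poly}(\kappa)/n$ without waiting for the chain to mix (Theorem~\ref{thm:entries}).

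\subsection{Related Work}

\paragraph{Finite-Time Results for TTSA.} For diminishing stepsizes and Markovian noise, MSE bounds for linear TTSA are given in \cite{Kaledin,Haque}. Nonasymptotic Gaussian approximations appear in \cite{Kong,Butyrin}. Constant stepsizes are treated in \cite{Kwon} and, for nonlinear problems, in \cite{Lamouri,MS}. These works identify how the error of \eqref{eq:ttsa} depends on the stepsizes and the horizon. Our question is when the final rate can begin, for any algorithm.

\paragraph{The Cost of Markovian Data.} Bresler et al.\ \cite{Bresler} show that the mixing time must enter worst-case rates for least squares. Mou et al.\ \cite{Mou} give instance-dependent bounds for averaged linear SA, whose leading term is set by a long-run covariance. The closest lower bounds are those of Even \cite{Even} and Beznosikov et al.\ \cite{Beznosikov}, which multiply a deterministic first-order complexity by a hitting or mixing time. We know of no earlier lower bound, for linear problems with uniformly bounded noise, that forces many mixing times while the relaxation time stays fixed.

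\paragraph{Techniques.} Chain-like hard instances go back to Nemirovski and Yudin \cite{NY}. Random rotations are a standard way to handle randomized algorithms, and our Lemma~\ref{lem:lift} is a variant of the arguments in \cite{Carmon,Chewi}. Derezi\'nski, Epperly and Meyer \cite{DEM} show that noiseless linear systems can be hard when transposes are unavailable. Their instances are random orthogonal matrices, whereas ours satisfy the stability assumption of TTSA. Coordinates indexed by possible samples are familiar from generalization lower bounds \cite{Feldman}. Our algorithm combines waveform relaxation \cite{LRS} with classical iterative refinement and with the skipping of samples, as in \cite{Bresler}.

\section{Problem Setup}\label{sec:setup}

We use the model of \cite{Kwon}, with the smoothness parameter scaled to one. For $z=(x,y)\in\R^{d_x}\times\R^{d_y}$, write
\[
\begin{pmatrix}F\\G\end{pmatrix}(z)=Jz+b,\qquad
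\begin{pmatrix}w^x\\w^y\end{pmatrix}(z;\xi)=W(\xi)z+u(\xi).
\]
The blocks are denoted $J_{ij}$, $W_{ij}$, $b_i$ and $u_i$ for $i,j\in\{1,2\}$. Fix $\mu_x,\mu_y\in(0,1/3]$ and set
\[
\kappa_y=\frac1{\mu_y},\qquad \kappa_x=\frac{\kappa_y}{\mu_x},\qquad \kappa=\kappa_x\kappa_y=\frac1{\mu_x\mu_y^2}\ge27 .
\]

\begin{assumption}\label{a:stable}
All eigenvalues of $J_{22}$ and of $\Delta=J_{11}-J_{12}J_{22}^{-1}J_{21}$ have positive real part. The solutions $Q_x,Q_y\succ0$ of
\[
Q_x\Delta+\Delta^\top Q_x=I,\qquad Q_yJ_{22}+J_{22}^\top Q_y=I
\]
satisfy $\|Q_x\|\le1/\mu_x$ and $\|Q_y\|\le1/\mu_y$.
\end{assumption}

The target is $z^*=(x^*,y^*)=-J^{-1}b$. Next fix $\rho\in[1/2,1)$ and $c_\rho\ge2$.

\begin{assumption}\label{a:chain}
The sequence $(\xi_s)_{s\ge0}$ is an exogenous stationary Markov chain on a countable set, with kernel $\cP$ and marginal law $\pi$. For all $\xi$, all $s\ge1$ and all $f\in L^2(\pi)$ of mean zero,
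\[
\|\cP^s(\xi,\cdot)-\pi\|_1\le c_\rho\rho^s,\qquad \|\cP f\|_{L^2(\pi)}\le\rho\|f\|_{L^2(\pi)} .
\]
\end{assumption}

The first inequality is the mixing assumption of \cite{Kwon}. For a finite reversible chain it implies the second. Unlike \cite{Kwon}, we do not treat $c_\rho$ as an absolute constant. We call $\tau$ and $T$ below the relaxation time and the mixing time:
\[
\tau=\frac1{1-\rho},\qquad T=\tau\log c_\rho,\qquad n=\frac t\tau,\qquad m=\Big\lceil\frac tT\Big\rceil .
\]

\begin{assumption}\label{a:bounded}
The fields $W$ and $u$ have mean zero under $\pi$. All the norms $\|J_{ij}\|$, $\|W_{ij}(\xi)\|$, $\|u_i(\xi)\|$, $\|b_2\|$ and $\|x^*\|$ are at most one.
\end{assumption}

An \emph{instance} is a problem that satisfies Assumptions~\ref{a:stable}--\ref{a:bounded}.

\begin{definition}\label{def:alg}
An algorithm with $t$ samples and $N$ queries knows $\mu_x,\mu_y,\rho,c_\rho$ and the dimensions. It chooses up to $N$ pairs $(s,z)$ with $0\le s<t$, adaptively and possibly at random. For each pair it receives
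\[
(J+W(\xi_s))z+b+u(\xi_s).
\]
It then outputs an estimate $\hat x$. The dimension-free minimax risk is
\[
\mathcal R_N(t)=\sup_{d_x,d_y}\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \E\|\hat x-x^*\|^2 .
\]
\end{definition}

This class contains \eqref{eq:ttsa} with any stepsizes. It also contains momentum, minibatching, variance reduction, experience replay, and extrapolation across several runs.

\paragraph{Notation.} The symbol $\|\cdot\|$ is the Euclidean or operator norm. We write $\|v\|_Q^2=v^\top Qv$, and $\|X\|_{L^2}^2=\E\|X\|^2$ for a random vector $X$. The letters $c,C$ denote positive absolute constants, and $K$ denotes a quantity of the form $C\kappa^C$. Unless they carry a subscript, they may change from line to line. None of them depends on $t$, $\rho$, $c_\rho$ or the dimensions.

\section{Main Results}

We state the lower bound in Section~\ref{sec:lower} and the matching algorithm in Section~\ref{sec:upper}. Section~\ref{sec:ttsa} returns to constant stepsizes, and Section~\ref{sec:entries} examines the role of the access model.

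\subsection{A Lower Bound for All Algorithms}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Suppose $n\ge2$ and $c_\rho\ge2^{12}m$. For every $N\ge1$,
\[
\mathcal R_N(t)\ \ge\ \frac1{100}\,n^{-Cm/\kappa}.
\]
The bound is witnessed by a finite reversible chain and by instances of dimension at most $N\kappa^2c_\rho^{Cm}$ in which $W_{22}$ is the only nonzero noise field. It remains valid if the algorithm is given the kernel and the whole path $\xi_0,\dots,\xi_{t-1}$.
\end{theorem}

The theorem allows $\rho=1/2$. In that case, the average of any fixed function along the chain has a variance within a constant factor of the i.i.d.\ bound. Even so, the worst-case MSE stays above a constant as long as $m\log n\lesssim\kappa$. Within a single mixing time, reaching a small constant accuracy takes $\tau\exp(\Omega(\kappa_x\kappa_y))$ samples. The slower equation in these instances has no noise at all, so the whole error is inherited from the faster one.

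\subsection{A Matching Algorithm}\label{sec:upper}

We first describe a method for solving $Jz+r=0$ from exact evaluations, where $r$ is any vector. Let
\begin{equation}\label{eq:params}
\alpha=\frac{\mu_x\mu_y^2}{18},\qquad \beta=\frac{\mu_y}4,\qquad k=\Big\lceil\frac{\mu_y\log\kappa}{\alpha}\Big\rceil,\qquad L=\Big\lceil\frac{C_0\log\kappa}{\mu_y^2}\Big\rceil ,
\end{equation}
where $C_0$ is a large absolute constant. The state $Z=(x,y_1,\dots,y_k)$ consists of an anchor $x$ and $k$ faster iterates. A \emph{sweep} sets $x_0=x$ and then performs, for $i=1,\dots,k$,
\begin{equation}\label{eq:sweep}
\begin{pmatrix}f_i\\g_i\end{pmatrix}=J\begin{pmatrix}x_{i-1}\\y_i\end{pmatrix}+r,\qquad
x_i=x_{i-1}-\alpha f_i,\qquad y_i\leftarrow y_i-\beta g_i .
\end{equation}
An \emph{epoch} consists of $L$ sweeps. The last sweep of an epoch ends with the update $x\leftarrow x_k$. The other sweeps leave the anchor unchanged, so the slower iterate is rewound after each of them. The method starts from $Z=0$ and reports $(x,y_1)$.

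The stochastic version replaces each evaluation by a minibatch average and skips some samples to let the chain mix. For long horizons it is applied twice, the second time to the residual of the first. Appendix~\ref{app:upper} gives the exact schedule.

\begin{theorem}\label{thm:upper}
For every $t\ge1$, there is an algorithm that reads the samples once, in order, and makes at most two queries per sample, such that on every instance its output satisfies
\[
\E\|\hat x-x^*\|^2+\E\|\hat y-y^*\|^2\ \le\ K\Big(n^{-cm/\kappa}+\frac1n\Big).
\]
\end{theorem}

Taking logarithms in the two theorems gives the order of the optimal exponent.

\begin{corollary}\label{cor:exp}
Fix $\mu_x,\mu_y,\rho$ and an integer $m\ge1$. Let $c_\rho\to\infty$, with $t=\lfloor mT\rfloor$ and any finite budgets $N\ge2t$. Then
\[
\min\Big\{1,\frac{cm}\kappa\Big\}\le\liminf\frac{\log(1/\mathcal R_N(t))}{\log n}\le\limsup\frac{\log(1/\mathcal R_N(t))}{\log n}\le\frac{Cm}\kappa .
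\]
\end{corollary}

In particular, the bound $K\tau/t$ is attainable once $t\ge C\kappa T$. If $1\le m\le c\kappa$, then no bound of the form $f(\mu_x,\mu_y)\,\tau/t$ holds at $t=\lfloor mT\rfloor$ uniformly in $c_\rho$ and the dimension, whatever the function $f$.

\subsection{Tail-Averaging and Extrapolation}\label{sec:ttsa}

Run \eqref{eq:ttsa} from zero with constant stepsizes. For $0\le t_0\le t$, define
\[
\tilde x^{\alpha,\beta}=\frac1{t-t_0+1}\sum_{s=t_0}^tx_s,\qquad \zeta=2\tilde x^{\alpha,\beta}-\tilde x^{2\alpha,2\beta},
\]
where the two runs share their samples. The choice $t_0=t$ gives the last iterate.

\begin{theorem}\label{thm:ttsa}
Suppose $n\ge2$ and $c_\rho\ge2^{12}m$. There is one instance on which, for all $0<\alpha\le\beta\le1$, all $t_0$, and both $\hat x=\tilde x^{\alpha,\beta}$ and $\hat x=\zeta$,
\[
\E\|\hat x-x^*\|^2\ \ge\ c\,n^{-Cm\,\mu_x\alpha/\beta}.
\]
\end{theorem}

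The stepsize ratio appears in the exponent. Assumption~4 of \cite{Kwon} requires $\alpha/\beta\lesssim1/(\kappa_y^3\kappa_x)$, which is the same as $\mu_x\alpha/\beta\lesssim1/\kappa^2$. With such a ratio, and in the regime of Corollary~\ref{cor:exp}, no choice of $\beta\le1$ reaches the rate $\tau/t$ in fewer than $c\kappa^2$ mixing times.

The other condition in that assumption gives $\beta T\lesssim1/\kappa^2$, which leads to the warm-up $\kappa^4T$. So relaxing the condition on $\beta$ can bring the warm-up down to order $\kappa^2T$ at best. A different algorithm brings it down to order $\kappa T$, and no algorithm in Definition~\ref{def:alg} does better.

\subsection{Access to Matrix Entries}\label{sec:entries}

\begin{theorem}\label{thm:entries}
Let $\hat J$ and $\hat b$ be the averages of $J+W(\xi_s)$ and $b+u(\xi_s)$ over $0\le s<t$. There is a function $\hat z$ of $(\hat J,\hat b)$ such that $\E\|\hat z-z^*\|^2\le K/n$ on every instance.
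\end{theorem}

The samples therefore contain enough information before the chain has mixed. Theorem~\ref{thm:lower} says that this information cannot be extracted with a number of evaluations that is independent of the dimension.

\begin{remark}
The constants in the exponents of Theorems~\ref{thm:lower} and~\ref{thm:upper} differ, and we have not optimized $K$. Because of the factor $K$, the two bounds match only when $n$ is large in terms of $\kappa$. They do not determine the best power of $\kappa$ when $T$ and $\tau$ are comparable.
\end{remark}

\begin{remark}
The hard instances are too large to simulate, and we make no claim about low dimensions. Exponential size is to be expected, since matrix concentration \cite{NSW} makes $\hat J$ close to $J$ in operator norm once $n$ is large compared with the logarithm of the dimension.
\end{remark}

\section{Analysis}

This section explains the two main arguments. Complete proofs are in the appendices.

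\subsection{Proof Outline of Theorem~\ref{thm:lower}}

The mean system is built from the shift $S$, which sends the coordinate at depth $j$ to depth $j+1$. Its solution decays only like $e^{-O(j/\kappa)}$ in the depth (Lemma~\ref{lem:mean}). In the sampled system, $S$ is replaced by $(I+\Gamma(\xi))\otimes S$, where $\Gamma$ is a bounded matrix of mean zero on an auxiliary space. The solution occupies a single auxiliary direction $e$, and $e^\top\Gamma(\xi)=0$.

The main step is to choose $\Gamma$ so that, with probability at least $1/2$, all the \emph{observed} matrices share a left eigenvector:
\[
\phi^\top\Gamma(\xi_s)=\phi^\top\quad(0\le s<t),\qquad \phi^\top e=1,\qquad\|\phi\|\le n^{O(m)}.
\]
The chain walks on an expander, and the auxiliary coordinates are lists of marked vertices. If the walk is close to a marked vertex, $\Gamma$ keeps the list. Otherwise it appends a new mark. The path is covered by $O(m)$ small balls, so only lists of length $O(m)$ matter (Lemma~\ref{lem:noise}).

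Seen through $e$, every sample applies the shift $S$. Seen through $\phi$, it applies $2S$. Hence the vectors that an algorithm can generate satisfy $\phi^\top w_j=2^je^\top w_j$ at every depth $j$. Once $2^j$ exceeds $\|\phi\|$, recovering the solution at depth $j$ forces a comparable error in the other auxiliary directions. The part of the solution beyond depth $O(m\log n)$ is therefore out of reach. A random rotation extends this conclusion to arbitrary queries (Lemma~\ref{lem:lift}).

\subsection{Proof Outline of Theorem~\ref{thm:upper}}

We compare two rates (Lemma~\ref{lem:sweeps}). With exact evaluations, $j$ sweeps multiply the error by at most $Ke^{-c\mu_yj/\kappa}$. With arbitrary bounded matrices, they amplify a perturbation by at most $Ke^{C\mu_yj}$.

Along the exact trajectory, the minibatch errors have size about $n^{-1/2}$, by the spectral gap alone. We can thus afford order $\mu_y^{-1}\log n$ sweeps before these errors grow too large. Those sweeps gain a factor $n^{-c/\kappa}$. After a pause of about one mixing time, the current state is nearly independent of the coming data, and the argument starts again.

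\paragraph{The Role of Rewinding.} Our analysis solves the faster equation to accuracy $1/K$ in each epoch, which costs a factor $\log\kappa$ in $L$. A plain double loop would pass this factor on to the exponent. In \eqref{eq:sweep}, all $k$ faster iterates converge together, in a norm that discounts later positions. One epoch then advances the slower iterate by a time $\alpha k\approx\mu_y\log\kappa$, and the two logarithms cancel.

\appendix

\section{Technical Lemmas}

\begin{lemma}\label{lem:basic}
Every instance satisfies $\|J_{22}^{-1}\|\le2/\mu_y$, $\|\Delta\|\le3/\mu_y$, $Q_y\succeq I/2$ and $Q_x\succeq\mu_yI/6$. Moreover, $\|J^{-1}\|+\|z^*\|+\|b\|\le K$.
\end{lemma}

\begin{lemma}\label{lem:avg}
Let $f$ be vector-valued, with mean zero under $\pi$ and $\sup_\xi\|f(\xi)\|\le a$. Let $\bar f$ be its average over $B\le t$ consecutive samples. Then $\E\|\bar f\|^2\le2a^2\tau/B$. If $n\ge1$ and these samples start at least $T+\tau\log n$ steps after time $s$, then
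\[
\E\big[\|\bar f\|^2\,\big|\,\xi_0,\dots,\xi_s\big]\le3a^2\tau/B .
\]
\end{lemma}

\begin{lemma}[Margulis and Gabber--Galil; Theorem 8.2 in \cite{HLW}]\label{lem:expander}
For every integer $q\ge2$, there is an undirected $8$-regular multigraph on $q^2$ vertices whose adjacency matrix has norm at most $5\sqrt2$ on the vectors with sum zero.
\end{lemma}

\begin{lemma}\label{lem:lift}
Let $X,Y$ be Euclidean spaces, and let $z\mapsto A_sz+c_s$, $0\le s<t$, be fixed affine maps on $X\oplus Y$. Let $\cK_x\subseteq X$ and $\cK_y\subseteq Y$ be subspaces such that $\cK=\cK_x\oplus\cK_y$ contains every $c_s$ and is invariant under every $A_s$.

Put $p=2N\dim(X\oplus Y)$ and fix a unit vector $v\in\R^p$. Let $O=\diag(O_x,O_y)$, where $O_x,O_y$ are independent Haar orthogonal maps of $X\otimes\R^p$ and $Y\otimes\R^p$. Suppose that $\hat x$ is computed from at most $N$ adaptive queries to the maps
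\[
z\mapsto O\big((A_s\otimes I_p)O^\top z+c_s\otimes v\big).
\]
Then, for every $x^*\in X$,
\[
\E\|\hat x-O_x(x^*\otimes v)\|^2\ge\tfrac12\dist(x^*,\cK_x)^2 .
\]
\end{lemma}

\section{Proof of Main Theorems}

\subsection{Proof of Theorem~\ref{thm:lower}}

We need one lemma for the noise and one for the mean system. Both are proved in Appendix~\ref{app:deferred}.

\subsubsection{The Noise}

\begin{lemma}\label{lem:noise}
Suppose $n\ge2$ and $c_\rho\ge2^{12}m$. There exist a finite reversible chain satisfying Assumption~\ref{a:chain}, a Euclidean space $\cA$ of dimension at most $c_\rho^{Cm}$, a unit vector $e\in\cA$, and matrices $\Gamma(\xi)$ on $\cA$ with the following properties.
\begin{enumerate}
\item[(a)] $\E_\pi\Gamma=0$. For all $\xi$, we have $\|\Gamma(\xi)\|\le15/7$, $\|\Gamma(\xi)e\|=1$ and $e^\top\Gamma(\xi)=0$.
\item[(b)] On an event $\mathcal G$ of probability at least $1/2$, there is a vector $\phi$, depending on the path, with
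\[
\phi^\top e=1,\qquad\|\phi\|\le n^{315m},\qquad\phi^\top\Gamma(\xi_s)=\phi^\top\quad\text{for all }0\le s<t .
\]
\end{enumerate}
\end{lemma}

\subsubsection{The Mean System}

Let $\nu_x=3\mu_x/2$ and $\nu_y=3\mu_y/2$. Both are at most $1/2$. For a square matrix $\Sigma$, define
\[
J[\Sigma]=\frac13\left(\begin{array}{c|cc}
\nu_xI&I&-2I\\\hline
I&(1+\nu_y)I-\Sigma&0\\
I&0&(1+2\nu_y)I-\Sigma
\end{array}\right).
\]
The first block is the slower variable, and the other two form the faster variable. Let $e_0,\dots,e_{h-1}$ be the standard basis of $\R^h$. Define the shift by $Se_j=e_{j+1}$ for $j<h-1$ and $Se_{h-1}=0$.

\begin{lemma}\label{lem:mean}
Let $j_0\ge0$ be an integer and $h=j_0+\lceil\kappa\rceil$. Then $J[S]$ satisfies Assumption~\ref{a:stable}, and its four blocks have norm at most one. There is $\gamma\in(0,1]$ such that the solution $(x^\circ,y^\circ)$ of $J[S]z+(0,\gamma e_0,0)=0$ satisfies
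\[
\|x^\circ\|=1,\qquad\sum_{j\ge j_0}(x^\circ_j)^2\ge\frac3{16}\exp(-14j_0/\kappa).
\]
\end{lemma}

\subsubsection{An Invariant Subspace Far from the Solution}

Take $j_0=1+\lceil315m\log_2n\rceil$, so that $2\le j_0\le Cm\log n$. Let $X=\cA\otimes\R^h$ and $Y=X\oplus X$. Define the sampled matrices and the constant terms by
\[
J+W(\xi)=J[\Sigma(\xi)],\qquad\Sigma(\xi)=(I+\Gamma(\xi))\otimes S,\qquad b=(0,\gamma\,e\otimes e_0,0),\qquad u=0 .
\]
The mean matrix $J=J[I\otimes S]$ is a direct sum of copies of $J[S]$, and $x^*=e\otimes x^\circ$. The only nonzero noise block is $W_{22}$, whose norm is at most $5/7$. So this is an instance.

Fix a path in $\mathcal G$. Write $w\in X$ as $\sum_jw_j\otimes e_j$ with $w_j\in\cA$, and let
\[
\cK_0=\{w\in X:\ \phi^\top w_j=2^j\,e^\top w_j\ \text{ for all }0\le j<h\}.
\]
This subspace contains $e\otimes e_0$. Let $w\in\cK_0$ and $s<t$, and put $w'=\Sigma(\xi_s)w$. Then $w'_0=0$ and $w'_{j+1}=(I+\Gamma(\xi_s))w_j$. By Lemma~\ref{lem:noise},
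\[
\phi^\top w'_{j+1}=2\phi^\top w_j=2^{j+1}e^\top w_j=2^{j+1}e^\top w'_{j+1}.
\]
Hence $w'\in\cK_0$. Each of the nine blocks of $J[\Sigma(\xi_s)]$ is a linear combination of $I$ and $\Sigma(\xi_s)$. Therefore $\cK_0\oplus\cK_0\oplus\cK_0$ is invariant under all the observed matrices, and it contains $b$.

For $j\ge j_0$, let $\psi_j=e-2^{-j}\phi$. The choice of $j_0$ gives $\|\psi_j\|\le3/2$ and $\psi_j^\top e\ge3/4$. Every $w\in\cK_0$ has $\psi_j^\top w_j=0$, so
\[
\|w_j-x^\circ_je\|\ge\frac{|\psi_j^\top(w_j-x_j^\circ e)|}{\|\psi_j\|}\ge\frac{|x_j^\circ|}2 .
\]
Summing over $j\ge j_0$ gives
\begin{equation}\label{eq:dist}
\dist(x^*,\cK_0)^2\ge\frac3{64}\exp(-14j_0/\kappa).
\end{equation}

\subsubsection{Arbitrary Queries}

Tensor the instance with $I_p$ and rotate it by $O$ as in Lemma~\ref{lem:lift}, with $O$ independent of the chain. Both operations preserve Assumptions~\ref{a:stable}--\ref{a:bounded}. Condition on a path in $\mathcal G$, and apply Lemma~\ref{lem:lift} and \eqref{eq:dist}. Since the path is now fixed, the algorithm may be allowed to know it.

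Averaged over the path and over $O$, the MSE of any algorithm is thus at least
\[
\frac12\cdot\frac12\cdot\frac3{64}\exp(-14j_0/\kappa)\ge\frac1{100}n^{-Cm/\kappa}.
\]
For each algorithm, some fixed $O$ gives at least this MSE.

The dimension is $2N(3h\dim\cA)^2$. Since $n\le m\log c_\rho\le c_\rho^2$, we have $h\le C(\kappa+m\log c_\rho)$. So the dimension is at most $N\kappa^2c_\rho^{Cm}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We may assume that $n$ exceeds a sufficiently large $K$. Otherwise the output zero satisfies the bound, by Lemma~\ref{lem:basic}.

\subsubsection{Decay and Growth}

Let $(x^r,y^r)=-J^{-1}r$. Every exact sweep \eqref{eq:sweep} is an affine map that fixes $Z^r=(x^r,y^r,\dots,y^r)$. Its linear part is the sweep with $r=0$. Note that $k,L\le K$ and $\|Z^r\|\le K\|r\|$.

\begin{lemma}\label{lem:sweeps}
Let $r=0$, and let $C_0$ in \eqref{eq:params} be large enough.
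\begin{enumerate}
\item[(a)] Any $j$ consecutive exact sweeps form a linear map of norm at most $Ke^{-c\mu_yj/\kappa}$.
\item[(b)] Suppose that each evaluation uses its own matrix in place of $J$, with blocks of norm at most $2$. Then any $j$ consecutive sweeps have norm at most $Ke^{C\mu_yj}$. Any portion of one sweep, viewed as a map of $Z$ and the current $x_i$, has norm at most $K$.
\end{enumerate}
\end{lemma}

\subsubsection{One Stage}

Consider $\ell$ consecutive sweeps from a deterministic state $Z$, with $r$ deterministic. Suppose that the $l$-th evaluation returns $\hat J_lz+\hat r_l$, where the blocks of $\hat J_l$ have norm at most $2$. Suppose also that, for some $\varepsilon,a\ge0$ and every deterministic $z$,
\begin{equation}\label{eq:oracle}
\|(\hat J_l-J)z+\hat r_l-r\|_{L^2}\le\varepsilon(\|z\|+a).
\end{equation}
No independence is assumed. Let $\hat z_l$ and $z_l$ be the $l$-th query points of the noisy run and of the exact run. The two answers differ by
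\[
\hat J_l(\hat z_l-z_l)+\big[(\hat J_l-J)z_l+\hat r_l-r\big].
\]
So the difference between the runs follows the linear recursion of Lemma~\ref{lem:sweeps}(b), forced by the bracketed terms.

Each $z_l$ is deterministic, and $\|z_l\|\le K(\|Z\|+\|r\|)$ by Lemma~\ref{lem:sweeps}. There are $\ell k\le Ke^{\mu_y\ell}$ forcing terms. On every path, each of them is amplified by at most $Ke^{C\mu_y\ell}$. Hence, for an absolute constant $C_1$, the final states $\hat Z'$ and $Z'$ of the two runs satisfy
\begin{equation}\label{eq:stage}
\|\hat Z'-Z'\|_{L^2}\le Ke^{C_1\mu_y\ell}\,\varepsilon\,(\|Z\|+\|r\|+a).
\end{equation}

From now on, a \emph{stage} consists of $\ell=\lceil\log n/(8C_1\mu_y)\rceil$ sweeps. Then $e^{C_1\mu_y\ell}\le Cn^{1/8}$. By Lemma~\ref{lem:sweeps}(a), there is an absolute $c_1>0$ such that $p$ exact stages multiply the distance to $Z^r$ by at most $Kn^{-c_1p/\kappa}$.

We will use $p\le\lceil\kappa/c_1\rceil$ stages. Each evaluation gets its own batch of $B=\lfloor t/(8p\ell k)\rfloor$ consecutive samples. Since $p\ell k\le K\log n$ and $n$ is large, $B\ge t/(K\log n)\ge1$. With $\varepsilon=2\sqrt{3\tau/B}$, we obtain
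\begin{equation}\label{eq:small}
Ke^{C_1\mu_y\ell}\varepsilon\le Kn^{-3/8}\sqrt{\log n}\le Kn^{-1/4}.
\end{equation}

\subsubsection{The Case $t<16T$}

Take $p=1$ and $r=b$. Answer each evaluation by the batch average of the sampled operators. Since $\|W(\xi)z+u(\xi)\|\le2(\|z\|+1)$, Lemma~\ref{lem:avg} gives \eqref{eq:oracle} with $a=1$. By \eqref{eq:stage} and \eqref{eq:small}, the output satisfies
\[
\|\hat z-z^*\|_{L^2}\le K(n^{-c_1/\kappa}+n^{-1/4}).
\]
Since $m\le16$ and $\kappa\ge27$, the theorem follows in this case.

\subsubsection{The Case $t\ge16T$}

Take $p=\min\{\lfloor t/(16T)\rfloor,\lceil\kappa/c_1\rceil\}$. A \emph{pause} skips $g=\lceil T+\tau\log n\rceil$ samples.

\paragraph{Solving for a Known Right-Hand Side.} Let $r$ be a vector computed from earlier samples. Run $p$ stages from $Z_0=0$, with a pause before each. To evaluate at $z$, query each sample of the batch at $z$ and at $0$, subtract the two answers, average over the batch, and add $r$. The error of this evaluation is the batch average of $W(\xi_s)z$.

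Condition on the samples that precede the pause. Then $r$ and the state at the start of the stage are fixed, and Lemma~\ref{lem:avg} gives \eqref{eq:oracle} with $a=0$. Let $Z_i$ be the state after $i$ stages, and let $M_i$ be the linear part of the exact version of the next stage. By \eqref{eq:stage} and \eqref{eq:small},
\[
Z_{i+1}-Z^r=M_i(Z_i-Z^r)+\eta_i,\qquad\|\eta_i\|_{L^2}\le Kn^{-1/4}\big(\|Z_i-Z^r\|_{L^2}+\|r\|_{L^2}\big).
\]
Products of consecutive $M_i$ have norm at most $K$, and $p\le K$. So $D=\max_{i\le p}\|Z_i-Z^r\|_{L^2}$ satisfies $D\le K\|r\|_{L^2}+Kn^{-1/4}D$. Since $n$ is large, $D\le K\|r\|_{L^2}$. Unrolling the recursion once more shows that the reported vector $\hat v$ satisfies
\begin{equation}\label{eq:solver}
\|\hat v+J^{-1}r\|_{L^2}\le K\vartheta\|r\|_{L^2},\qquad\vartheta=n^{-c_1p/\kappa}+n^{-1/4}.
\end{equation}

\paragraph{Refinement.} A \emph{round} starts from an estimate $z$. It pauses, and then sets $r$ to the average of $\lfloor t/8\rfloor$ consecutive sampled operators at $z$. It computes $\hat v$ as above and returns $z^+=z+\hat v$. By Lemma~\ref{lem:avg},
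\[
\|r-J(z-z^*)\|_{L^2}\le Cn^{-1/2}(1+\|z\|_{L^2}).
\]
We also have the identity $z^+-z^*=(\hat v+J^{-1}r)-J^{-1}(r-J(z-z^*))$. Using \eqref{eq:solver} and $n^{-1/4}\le\vartheta\le2$, we get
\[
\|z^+-z^*\|_{L^2}\le K\big(\vartheta\|z-z^*\|_{L^2}+n^{-1/2}\big).
\]
The algorithm performs two rounds, starting from $z=0$. Its MSE is at most
\[
K(\vartheta^4+1/n)\le K(n^{-4c_1p/\kappa}+1/n).
\]
If $p=\lceil\kappa/c_1\rceil$, the first term is at most $1/n$. Otherwise $p=\lfloor t/(16T)\rfloor\ge m/32$. The claimed bound holds either way.

It remains to count samples. The batches of the two rounds use at most $t/2$ of them. The pauses use $2(p+1)g\le4pT+4p(\tau\log n+1)$. The first term is at most $t/4$ by the choice of $p$. The second is at most $t/4$ because $p\le K$ and $n$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:ttsa}}

Take the chain and the matrices of Lemma~\ref{lem:noise}. For $x,y\in\cA$, let
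\[
F+w^x=\mu_x(I-\Gamma(\xi))(x-e)-y,\qquad G+w^y=\tfrac16(I-2\Gamma(\xi))y-\Gamma(\xi)e .
\]
Here $\Delta=\mu_xI$, $J_{22}=I/6$, $x^*=e$ and $y^*=0$. Thus $Q_x=I/(2\mu_x)$ and $Q_y=3I$, and Assumption~\ref{a:stable} holds. Assumption~\ref{a:bounded} follows from Lemma~\ref{lem:noise}(a). Put $\epsilon=\alpha/\beta\le1$.

\paragraph{The Direction $e$.} Since $e^\top\Gamma=0$, we have $e^\top y_s=0$ and $1-e^\top x_s=(1-\alpha\mu_x)^s$. Also
\[
2(1-\alpha\mu_x)^s-(1-2\alpha\mu_x)^s\ge(1-\alpha\mu_x)^s .
\]
So, on every path, both estimators satisfy
\begin{equation}\label{eq:slow}
\|\hat x-x^*\|\ge(1-\alpha\mu_x)^t\ge\exp(-2\mu_x\epsilon\beta t).
\end{equation}

\paragraph{The Direction $\phi$.} On $\mathcal G$, the scalars $X_s=\phi^\top x_s$ and $Y_s=\phi^\top y_s$ start from zero and satisfy
\[
X_{s+1}=X_s+\alpha Y_s,\qquad Y_{s+1}=(1+\beta/6)Y_s+\beta .
\]
Solving these recursions gives
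\[
X_s=36\epsilon\Big((1+\beta/6)^s-1-\frac{\beta s}6\Big)=36\epsilon\sum_{j\ge2}\binom sj(\beta/6)^j .
\]
The sequence $X_s$ is nonnegative and nondecreasing. Hence its tail average $\tilde X$ is at least its average over $0\le s\le t$, which is at least $X_{\lceil t/2\rceil}/2$. Since $1+\beta/6\ge\exp(\beta/7)$, we get $\tilde X\ge\epsilon\exp(\beta t/14)$ whenever $\beta t\ge C$.

Doubling both stepsizes multiplies every $X_s$ by at least $4$, so $|\phi^\top\zeta|\ge2\tilde X$. Therefore, on $\mathcal G$ and for $\beta t\ge C$, both estimators satisfy
\begin{equation}\label{eq:fast}
\|\hat x-x^*\|\ge n^{-315m}\big(\epsilon\exp(\beta t/14)-1\big).
\end{equation}

\paragraph{Conclusion.} Let $C_2$ be a large absolute constant. If $\beta t\ge C_2(m\log n+\log(1/\epsilon))$, then the right side of \eqref{eq:fast} is at least one, and the MSE is at least $1/2$. Otherwise, \eqref{eq:slow} and $\epsilon\log(1/\epsilon)\le1$ give an MSE of at least $\exp(-4C_2)\,n^{-4C_2m\mu_x\epsilon}$. \qed

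\subsection{Proof of Theorem~\ref{thm:entries}}

Let $H=J^\top J$ and $\hat H=\hat J^\top\hat J$. By Lemma~\ref{lem:basic}, $H\succeq\lambda I$ for a known $\lambda=1/K$. Fix a smooth function $f_0$ that vanishes on $(-\infty,0]$ and equals $1/v$ for $v\ge1$. Set
\[
f(v)=f_0(v/\lambda)/\lambda,\qquad\hat z=-f(\hat H)\hat J^\top\hat b .
\]
Note that $z^*=-f(H)J^\top b$. The functions $f_0,f_0',f_0''$ are square-integrable. By Plancherel's theorem and the Cauchy--Schwarz inequality, we can therefore write
\[
f(v)=\int \exp(\mathrm{i}sv)\varphi(s)\,ds\qquad\text{with}\qquad\int(1+|s|)|\varphi(s)|\,ds\le K .
\]

For a deterministic complex vector $w$, we have $(\hat H-H)w=\hat J^\top(\hat J-J)w+(\hat J-J)^\top Jw$. Since $\|\hat J\|\le4$, Lemma~\ref{lem:avg} gives $\|(\hat H-H)w\|_{L^2}\le Cn^{-1/2}\|w\|$. In the same way, $\|\hat J^\top\hat b-J^\top b\|_{L^2}\le Kn^{-1/2}$. Duhamel's formula reads
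\[
\big(\exp(\mathrm{i}s\hat H)-\exp(\mathrm{i}sH)\big)w=\mathrm{i}\int_0^s\exp(\mathrm{i}(s-s')\hat H)\,(\hat H-H)\,\exp(\mathrm{i}s'H)w\,ds' .
\]
The first factor in the integrand is unitary, and $\exp(\mathrm{i}s'H)w$ is deterministic. So the left side has $L^2$ norm at most $C|s|n^{-1/2}\|w\|$. Integrating against $\varphi$ gives $\|(f(\hat H)-f(H))w\|_{L^2}\le Kn^{-1/2}\|w\|$. Taking $w=J^\top b$ and using $\|f(\hat H)\|\le K$ proves the theorem. \qed

\section{Deferred Proofs}\label{app:deferred}

\subsection{Proof of Lemma~\ref{lem:noise}}

Set
\[
q=\lfloor c_\rho\rfloor,\qquad R=\Big\lfloor\frac{\log c_\rho}{14}\Big\rfloor,\qquad M=126m,\qquad n_0=\lfloor8n\rfloor .
\]

\paragraph{The Chain.} A state is a triple $\xi=(v,l,\sigma)$. Here $v$ is a vertex of the graph in Lemma~\ref{lem:expander}, $l$ is one of $2(n_0+1)^2$ labels, and $\sigma\in\{-1,1\}$ is a sign. With probability $1-2/\tau$ the chain stays where it is. With probability $2/\tau$ it \emph{jumps}: the vertex takes six steps of simple random walk, and the label and sign are redrawn uniformly.

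The kernel is symmetric, so the chain is reversible with $\pi$ uniform. On functions of mean zero, the jump kernel has norm at most $(5\sqrt2/8)^6<1/2$. Hence $\cP$ has norm at most $1-2/\tau+1/\tau=\rho$ on such functions.

After $j\ge1$ jumps, the label and sign are uniform and independent of the vertex. By the Cauchy--Schwarz inequality, the law of the state is then within $\ell^1$ distance $q2^{-j}$ of $\pi$. This bound also holds for $j=0$, because $q\ge2$. Averaging over the binomial number of jumps gives
\[
\|\cP^s(\xi,\cdot)-\pi\|_1\le q(1-1/\tau)^s\le c_\rho\rho^s .
\]
Started from $\pi$, the chain therefore satisfies Assumption~\ref{a:chain}.

\paragraph{The Matrices.} A \emph{mark} is a pair $(v,l)$. Let $\cA$ have an orthonormal basis $(e_U)$, indexed by the ordered lists $U$ of at most $M$ marks. Put $e=e_\emptyset$. Since $n\le m\log c_\rho\le c_\rho^2$, we have $\dim\cA\le c_\rho^{Cm}$.

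Call two vertices \emph{near} if their graph distance is at most $6R$. Each vertex is near at most $9^{6R}\le c_\rho$ vertices. Say that $v$ is near $U$ if it is near the vertex of some mark in $U$. Let $\pi_U$ be the fraction of vertices that are near $U$. Then
\[
\pi_\emptyset=0,\qquad\pi_U\le\frac{Mc_\rho}{q^2}\le\frac{504m}{c_\rho}\le\frac18 .
\]
Write $U(v,l)$ for the list obtained by appending the mark $(v,l)$ to $U$. Set $e_{U(v,l)}=0$ if $U$ already has length $M$. Define
\[
\Gamma(v,l,\sigma)\,e_U=\begin{cases}
e_U,&\text{if $v$ is near $U$},\\[2pt]
\dfrac{\sigma e_{U(v,l)}-\pi_Ue_U}{1-\pi_U},&\text{otherwise}.
\end{cases}
\]

Under $\pi$, the sign is symmetric and independent of $(v,l)$. So $\E_\pi\Gamma e_U=\pi_Ue_U-\pi_Ue_U=0$. The diagonal part of $\Gamma(\xi)$ has norm at most one. The remaining part sends distinct basis vectors to orthogonal vectors of length at most $8/7$. Thus $\|\Gamma(\xi)\|\le15/7$.

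Finally, $\Gamma(\xi)e=\sigma e_{\emptyset(v,l)}$, and no vector $\Gamma(\xi)e_U$ has a component along $e$. This proves (a).

\paragraph{The Common Eigenvector.} Let $(v_i,l_i,\sigma_i)$ be the state after $i$ jumps. Consider the event that at most $n_0$ jumps occur up to time $t-1$ and that the labels $l_0,\dots,l_{n_0}$ are distinct.

The expected number of jumps is at most $2n$, so the first condition fails with probability at most $1/4$ by Markov's inequality. The second fails with probability at most $1/4$ by a union bound. It thus suffices to construct $\phi$ on this event.

We have $M(R+1)\ge9m\log c_\rho\ge9n\ge n_0+1$. So the indices $0,\dots,n_0$ split into at most $M$ groups, each made of at most $R+1$ consecutive indices. Any two vertices in the same group are near.

Call a list \emph{admissible} if all its marks are of the form $(v_i,l_i)$ with $i\le n_0$, and no two of its marks have near vertices. Such a list takes at most one mark from each group, so its length is at most $M$. Since the labels are distinct, each of its marks determines an index $i$, and hence a sign $\sigma_i$.

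For admissible $U$, let $\phi_U$ be the product of these signs. For all other $U$, let $\phi_U=0$. Then $\phi_\emptyset=1$. Since $n\ge2$,
\[
\|\phi\|^2\le(n_0+2)^M\le(10n)^M\le n^{5M}=n^{630m}.
\]
Every observed state is $\xi=(v_i,l_i,\sigma_i)$ for some $i\le n_0$. We check that $\phi^\top\Gamma(\xi)e_U=\phi_U$ in three cases.
\begin{itemize}
\item If $U$ is not admissible, then neither is any extension of $U$. Both sides are zero.
\item If $U$ is admissible and $v_i$ is near $U$, then $\Gamma(\xi)e_U=e_U$.
\item If $U$ is admissible and $v_i$ is not near $U$, then $U(v_i,l_i)$ is admissible. In particular, its length is at most $M$, and $\phi_{U(v_i,l_i)}=\sigma_i\phi_U$. Hence
\[
\phi^\top\Gamma(\xi)e_U=\frac{\sigma_i^2\phi_U-\pi_U\phi_U}{1-\pi_U}=\phi_U .
\]
\end{itemize}
This proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:mean}}

\paragraph{Stability.} The four blocks have norms at most $\nu_x/3$, $\sqrt5/3$, $\sqrt2/3$ and $(2+2\nu_y)/3$. Each of these is at most one.

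Let $D=I-S$. This matrix is invertible, and $D+D^\top\succeq0$. Hence $J_{22}+J_{22}^\top\succeq(2\nu_y/3)I=\mu_yI$. The Schur complement satisfies
\[
3\Delta=\nu_xI-(D+\nu_yI)^{-1}+2(D+2\nu_yI)^{-1}=\nu_xI+\big(D+3\nu_yI+2\nu_y^2D^{-1}\big)^{-1}.
\]
The property $A+A^\top\succeq0$ is preserved under sums and inverses. So $\Delta+\Delta^\top\succeq\mu_xI$.

If $A+A^\top\succeq\mu I$, then $\|\exp(-sA)\|^2\le\exp(-\mu s)$. The solution $\int_0^\infty\exp(-sA^\top)\exp(-sA)\,ds$ of the Lyapunov equation then has norm at most $1/\mu$. This gives Assumption~\ref{a:stable}.

\paragraph{The Solution.} Factor the quadratic
\[
\chi(\lambda)=\nu_x(\lambda+\nu_y)(\lambda+2\nu_y)+\lambda=\nu_x(\lambda+\delta)(\lambda+\delta').
\]
We have $\delta\delta'=2\nu_y^2$ and $\delta+\delta'=1/\nu_x+3\nu_y$. Also $\chi(-1/\nu_x)=2\nu_x\nu_y^2-3\nu_y<0$. So the roots are real, and we may order them as $0<\delta<1/\nu_x<\delta'\le2/\nu_x$. It follows that $\nu_x\nu_y^2\le\delta\le2\nu_x\nu_y^2$. In particular,
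\[
3/\kappa\le\delta\le7/\kappa,\qquad\delta\le\nu_y/2\le1/4 .
\]

Let $\gamma_0=\nu_x(\delta'-\delta)/3\le2/3$, and solve $J[S]z+(0,\gamma_0e_0,0)=0$. Eliminating the faster variable gives $\Delta x=\gamma_0(D+\nu_yI)^{-1}e_0$. Therefore
\[
x=3\gamma_0(D+2\nu_yI)\chi(D)^{-1}e_0=(2\nu_y-\delta)(D+\delta I)^{-1}e_0+(\delta'-2\nu_y)(D+\delta'I)^{-1}e_0 .
\]
In coordinates,
\[
x_j=(2\nu_y-\delta)(1+\delta)^{-j-1}+(\delta'-2\nu_y)(1+\delta')^{-j-1},
\]
and both terms are positive. Summed over all $j\ge0$, the squares of the second term total at most one. The squares of the first term total
\[
E=\frac{(2\nu_y-\delta)^2}{2\delta+\delta^2}\ge\frac{\nu_y^2}\delta\ge1 .
\]
Thus $\|x\|^2\le(\sqrt E+1)^2\le4E$. Since $(1+\delta)^{h-j_0}\ge1+\delta\kappa\ge4$, we also have
\[
\|x\|^2\ge\frac34E,\qquad\sum_{j=j_0}^{h-1}x_j^2\ge\frac34E(1+\delta)^{-2j_0}\ge\frac3{16}\exp(-14j_0/\kappa)\|x\|^2 .
\]
Finally, set $x^\circ=x/\|x\|$ and $\gamma=\gamma_0/\|x\|$. Then $\gamma\le(2/3)/\sqrt{3/4}<1$. \qed

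\subsection{Proof of Lemma~\ref{lem:sweeps}}

\paragraph{One Sweep in Weighted Coordinates.} Let $\omega=1+10\alpha/\mu_y$. By \eqref{eq:params}, $(1+2\alpha)^k\le\omega^k\le2\kappa^{10}$. Put $\mathbf y=(\omega^{-i}y_i)_{i\le k}$. Passing to these coordinates changes norms by a factor of at most $K$.

Suppose that position $i$ of a sweep uses a matrix $A^{(i)}$ whose blocks have norm at most $a\in\{1,2\}$. Then
\[
x_i=(I-\alpha A^{(i)}_{11})x_{i-1}-\alpha A^{(i)}_{12}y_i,\qquad y_i^+=y_i-\beta\big(A^{(i)}_{22}y_i+A^{(i)}_{21}x_{i-1}\big).
\]
Each $y_i$ is updated once, and $k(1+2\alpha)^k\le K$. So any portion of the sweep has norm at most $K$. Eliminating the $x_i$ gives
\[
\mathbf y^+=\big(I-\beta(\mathbf D+\mathbf E)\big)\mathbf y-\beta\mathbf Hx,\qquad\mathbf D=\diag(A^{(i)}_{22}),\qquad\|\mathbf H\|\le K .
\]
Here $\mathbf E$ is strictly block lower triangular, with $\|\mathbf E_{il}\|\le a^2\alpha(1+a\alpha)^{i-l-1}\omega^{-(i-l)}$ for $l<i$. Summing over the block diagonals,
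\begin{equation}\label{eq:E}
\|\mathbf E\|\le\frac{a^2\alpha}{\omega-1-a\alpha}=\frac{a^2\mu_y}{10-a\mu_y}\le\frac{a^2\mu_y}9 .
\end{equation}

\paragraph{Part (a).} Here every $A^{(i)}$ equals $J$, and $a=1$. Let $\mathbf Q=\diag(Q_y,\dots,Q_y)$. We use the Lyapunov equation, \eqref{eq:E}, $\|\mathbf D+\mathbf E\|\le28/27$ and $\beta=\mu_y/4$. For every $v$,
\[
\|(I-\beta(\mathbf D+\mathbf E))v\|_{\mathbf Q}^2\le\|v\|_{\mathbf Q}^2-\beta\Big(1-\frac29-\frac14\Big(\frac{28}{27}\Big)^2\Big)\|v\|^2\le\Big(1-\frac{\mu_y^2}8\Big)\|v\|_{\mathbf Q}^2 .
\]
For a fixed anchor $x$, the sweep has the fixed point
\[
y_i(x)=-J_{22}^{-1}J_{21}(I-\alpha\Delta)^{i-1}x,\qquad 1\le i\le k,
\]
at which $x_i=(I-\alpha\Delta)^ix$. After $j$ sweeps within an epoch, the faster iterates are therefore within $K\exp(-\mu_y^2j/16)\|Z\|$ of this point. This $K$ does not depend on $C_0$.

It follows that any part of an epoch has norm at most $K$. It also follows that a full epoch is a linear map $\cT$ with
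\[
\|\cT-\cT_0\|\le K\exp(-\mu_y^2L/16),\qquad\text{where}\quad\cT_0Z=\big((I-\alpha\Delta)^kx,\ y_1(x),\dots,y_k(x)\big).
\]
By Lemma~\ref{lem:basic} and the choice of $\alpha$,
\[
\|(I-\alpha\Delta)x\|_{Q_x}^2\le\|x\|_{Q_x}^2-\alpha\|x\|^2+\frac{9\alpha^2}{\mu_x\mu_y^2}\|x\|^2\le\Big(1-\frac{\alpha\mu_x}2\Big)\|x\|_{Q_x}^2 .
\]
Let $\theta=\kappa^{-\mu_x\mu_y/4}\ge1/\kappa$. Since $\alpha k\ge\mu_y\log\kappa$, we get $\|\cT_0^i\|\le K_0\theta^i$ for all $i\ge0$, with $K_0$ polynomial in $\kappa$. Expanding the power of $\cT_0+(\cT-\cT_0)$ gives
\[
\|\cT^i\|\le K_0\big(\theta+K_0\|\cT-\cT_0\|\big)^i .
\]
We have $\sqrt\theta-\theta\ge\theta\mu_x\mu_y/8\ge1/K$. So a large absolute constant $C_0$ makes $K_0\|\cT-\cT_0\|\le\sqrt\theta-\theta$, and then $\|\cT^i\|\le K_0\theta^{i/2}$.

Any $j$ consecutive sweeps consist of at least $j/L-2$ full epochs and at most two partial ones. Their norm is thus at most
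\[
K\exp\Big(-\frac{\mu_x\mu_y\log\kappa}{8L}\,j\Big)\le K\exp(-c\mu_x\mu_y^3j)=K\exp(-c\mu_yj/\kappa).
\]

\paragraph{Part (b).} For $a=2$, \eqref{eq:E} gives $\|I-\beta(\mathbf D+\mathbf E)\|\le1+3\beta\le\exp(\mu_y)$. So $j\le L$ sweeps within one epoch have norm at most $K\exp(\mu_yj)$, including a possible update of the anchor.

In general, $j$ consecutive sweeps meet at most $2+j/L$ epochs. Their norm is at most $K^{2+j/L}\exp(\mu_yj)$. Since $(\log K)/L\le C\mu_y^2$, the claim follows. \qed

\section{Proof of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:basic}}

If $QA+A^\top Q=I$, then $\|v\|^2=2\langle Qv,Av\rangle\le2\|Qv\|\|Av\|$ for all $v$. This gives $\|A^{-1}\|\le2\|Q\|$ and $Q\succeq I/(2\|A\|)$. Apply these bounds to $J_{22}$. We obtain $\|\Delta\|\le1+2/\mu_y\le3/\mu_y$, and can then apply them to $\Delta$.

The block inversion formula gives $\|J^{-1}\|\le K$. Finally, $y^*=-J_{22}^{-1}(J_{21}x^*+b_2)$ has norm at most $4/\mu_y$, and $b=-Jz^*$. \qed

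\subsection{Proof of Lemma~\ref{lem:avg}}

Apply the second inequality of Assumption~\ref{a:chain} to each coordinate of $f$. This gives $|\E\langle f(\xi_s),f(\xi_{s'})\rangle|\le a^2\rho^{|s-s'|}$. Summing over $s$ and $s'$ proves the first claim.

In the second claim, the conditional law of the batch is within $\ell^1$ distance $c_\rho\exp(-(T+\tau\log n)/\tau)=1/n$ of its stationary law. Since $\|\bar f\|\le a$, the expectation changes by at most $a^2/n\le a^2\tau/B$. \qed

\subsection{Proof of Lemma~\ref{lem:lift}}

Condition on the internal randomness of the algorithm. Draw $N$ independent standard Gaussian vectors in $X\otimes\R^p$ and $N$ more in $Y\otimes\R^p$.

We generate $O$ gradually, as the queries arrive. We maintain subspaces $V_x\subseteq X\otimes\R^p$ and $V_y\subseteq Y\otimes\R^p$, initially zero, on which $O_x$ and $O_y$ have been revealed. Given everything revealed so far, $O_x$ and $O_y$ are independent, and each is uniform among the orthogonal maps with the revealed restriction.

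Consider a query $(s,(x,y))$. Suppose that $x$ has a nonzero component $x^\perp$ orthogonal to $O_xV_x$. Then $O_x^\top x^\perp/\|x^\perp\|$ is conditionally uniform on the unit sphere of $V_x^\perp$. Generate it by projecting an unused Gaussian vector onto $V_x^\perp$ and normalizing, and add it to $V_x$. Treat $y$ in the same way.

The unrotated query $O^\top(x,y)$ is now known and lies in $V_x\oplus V_y$. So the unrotated answer is known as well. Add its two blocks to $V_x$ and $V_y$, and reveal their images under $O$. This determines the answer to the query. Each of these steps conditions a uniform orthogonal map on the image or preimage of a known vector, so the conditional description of $O$ is preserved.

At the end, $\hat x$ is a function of what has been revealed. Consider the component of $x^*\otimes v$ orthogonal to $V_x$. Its image under $O_x$ has conditional mean zero, by symmetry, while the image of the other component is known. Hence
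\begin{equation}\label{eq:posterior}
\E\|\hat x-O_x(x^*\otimes v)\|^2\ge\E\,\dist(x^*\otimes v,V_x)^2 .
\end{equation}

View each Gaussian vector as a matrix with rows in $\R^p$, and let $U$ be the span of all these rows. Then $\dim U\le p/2$, and the law of $U$ is rotation invariant. The subspace
\[
\mathcal H=\cK\otimes v+(X\oplus Y)\otimes U
\]
is the direct sum of its two blocks. It contains all the Gaussian vectors and every $c_s\otimes v$, and it is invariant under every $A_s\otimes I_p$. By induction over the queries, $V_x\oplus V_y\subseteq\mathcal H$.

Let $P$ be the orthogonal projection onto $U^\perp$. The contraction $I\otimes P$ maps $V_x$ into $\cK_x\otimes Pv$, and it maps $x^*\otimes v$ to $x^*\otimes Pv$. Therefore
\[
\dist(x^*\otimes v,V_x)\ge\dist(x^*,\cK_x)\,\|Pv\| .
\]
Rotation invariance gives $\E\|Pv\|^2\ge1/2$. Together with \eqref{eq:posterior}, this proves the lemma. \qed

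\end{document}
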